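# THE EXACT ASYMPTOTIC RIP CONSTANT OF SPARSE-INTEGER MEASUREMENT MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sensors that can only add up contributions lead to measurement matrices with non-negative entries. Zhang, Abdi and Fekri bounded the RIP constant $\delta_k$ of a random sparse-integer matrix through the extreme correlations of its columns. We replace their bound by an asymptotically exact formula, which also applies where the correlation bound is vacuous. We then prove that the binary member of this family is asymptotically optimal among all non-negative matrices. For fixed $\delta$, when $k\to\infty$ and $\log n/\log k\to\infty$, the least number of rows of a non-negative matrix with $n$ columns and $\delta_k\le\delta$ is
$$(1+o(1))\,(1/\delta-1)^2\,k^2\,\frac{\log n}{\log k}.$$
For $n=k^{\gamma}$ with non-integer $\gamma>2$, the last factor becomes $\lfloor\gamma\rfloor-1$. Earlier results determined this number only up to logarithmic factors.

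## 1. INTRODUCTION

*Compressive sensing* recovers a sparse vector $x\in\mathbb R^n$ from $m\ll n$ noisy observations of $Ax$. A standard guarantee of stable recovery is the restricted isometry property (RIP), which asks that $A$ nearly preserve the norms of sparse vectors [2]. Physical constraints often restrict the entries of $A$. In the miRNA sensors of Zhang, Abdi and Fekri [1], an entry counts the plasmids of one kind in one sensor, so $A$ is sparse, non-negative and integer. We ask what the RIP constant of such a matrix is, and how many sensors a prescribed constant requires.

In [1, Thm. 9], following the treatment of binary matrices in [3], $\delta_k$ is bounded in terms of the largest and smallest correlations $\rho_1,\rho_n$ between columns. In [4], coherence is used to construct explicit binary RIP matrices. For random binary matrices, coherence gives $\delta_k\le\delta$ with $O(\delta^{-2}k^2\log(n/k))$ rows [5, 8], the best general upper bound that we know of. In the other direction, Chandar [6] proved a lower bound quadratic in $k$. Building on [7], Allen-Zhu, Gelashvili, Micali and Shavit [8, Thm. 4] raised it to $\tilde\Omega(\delta^{-2}k^2\log(n/k))$ for non-negative matrices, where $\tilde\Omega$ hides logarithms of its argument. (That bound is quoted without the tilde in [5]. Our results show that the tilde is needed.) These lower bounds, like ours, concern the RIP itself. Recovery through null space properties is possible with fewer rows [9, 10].

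This paper makes the following contributions.

- We find the RIP constant of the random model of [1] up to a factor $1+o(1)$ (Theorem 7). For density $p$ and maximal entry $M$, it is $\Delta/(2+\Delta)$, where
$$\Delta=\frac{3(M+1)}{2(2M+1)}\,kp+\frac{6M^2}{(M+1)(2M+1)}\,\frac{k}{mp}\left\lfloor\frac{\log(n/k)}{\log(1/p)}\right\rfloor. \tag{1}$$
- We prove a non-asymptotic lower bound on the RIP constant of every non-negative matrix (Theorem 10).
- We show that the two results meet, which gives the least number of sensors with its leading constant (Theorem 11). This improves the known upper bound by a factor of order $\log(k/\delta)$ and closes the gap to the lower bound.

## 2. SYSTEM MODEL

As in [1], the entries of $A\in\mathbb Z_+^{m\times n}$ are independent, with
$$\mathbb P(A_{ij}=0)=1-p,\qquad \mathbb P(A_{ij}=s)=p/M\quad(1\le s\le M).$$
We work with $X=A/M$, whose entries lie in $[0,1]$ and have moments
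$$\mu_1=\mathbb EX_{ij}=\frac{M+1}{2M}\,p\in[p/2,p],\qquad \mu_2=\mathbb EX_{ij}^2=\frac{(M+1)(2M+1)}{6M^2}\,p\in[p/3,p].$$
We write $X_j$ for a column and $X_S$ for the submatrix with columns in $S$. The symbol $J$ denotes an all-one matrix, $\|\cdot\|$ is the Euclidean or operator norm, and logarithms are natural.

**Definition** (RIP constant)**.** For a non-zero matrix $B$, let $\alpha_k$ and $\beta_k$ be the minimum and maximum of $\|Bx\|$ over $k$-sparse unit vectors $x$. Following [1], put
$$\delta_k(B)=\frac{\beta_k^2-\alpha_k^2}{\beta_k^2+\alpha_k^2}.$$
This is the usual RIP constant of the best scalar multiple of $B$. Let $m_+(n,k,\delta)$ be the least $m$ for which some $B\in\mathbb R_+^{m\times n}$ has $\delta_k(B)\le\delta$.

We use Bernstein's inequality in the following form [11, Thm. 2.10]. If the $Z_i$ are independent, $|Z_i|\le b$ and $\sum_i\mathbb EZ_i^2\le v$, then for $z>0$,
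$$\mathbb P\Big\{\Big|\sum_i(Z_i-\mathbb EZ_i)\Big|>\sqrt{2vz}+bz/3\Big\}\le2e^{-z}. \tag{2}$$

## 3. GRAM MATRIX

This section describes all the matrices $X_S^\top X_S$ with $|S|=k$ simultaneously. The extreme inner products are too large to be used entry by entry. We instead show that the off-diagonal part consists of its mean, the contribution of a few crowded rows, and a remainder of small norm.

Throughout this section and in Lemmas 5 and 6, $\eta$ is an accuracy parameter and
$$0<\eta\le1/20,\qquad 0<p\le\eta^{10},\qquad \eta^{-7}\log(1/p)\le k\le n. \tag{3}$$
We set
$$w=mp^2+\log n,\qquad \ell=\lceil\eta^{-2}\rceil,\qquad t_+=\left\lfloor\frac{\log(n/k)}{\log(\eta^9/p)}\right\rfloor,\qquad t_-=\left\lfloor\frac{\log(n/k)}{\log(\eta^{-2}/p)}\right\rfloor .$$
Note that $400\le\ell\le2\eta^{-2}\le k$ and $w\ge1$.

### 3.1. Norms and overlaps of columns

**Lemma 1.** *With probability at least $1-3/n$:*

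*(i) every column satisfies $\big|\|X_j\|^2-m\mu_2\big|\le2\sqrt{mp\log n}+\log n$;*

*(ii) the supports of any two distinct columns share at most $3w$ rows.*

*Proof.* For (i), apply (2) with $b=1$, $v=mp$, $z=2\log n$, and sum over the columns. For (ii), the overlap $Y$ of two columns is binomial with parameters $m$ and $p^2$. Hence
$$\mathbb P\{Y\ge3w\}\le e^{-3w}\,\mathbb Ee^Y\le e^{(e-1)mp^2-3w}\le n^{-3}.$$
Sum over the pairs. ∎

### 3.2. Rows with two non-zero entries

For a set $T$ of $\ell$ columns, let $P_T$ be the symmetric matrix indexed by $T$ with zero diagonal and
$$(P_T)_{jl}=\sum_{i=1}^m X_{ij}X_{il}\,\mathbf 1\{\text{row } i \text{ of } X_T \text{ has exactly two non-zero entries}\},\qquad j\ne l.$$
Its mean is $g(J-I)$, where $g=m\mu_1^2(1-p)^{\ell-2}$. The next proof uses the split into small and large pairs due to Kahn and Szemerédi [12].

**Lemma 2.** *Outside an event of probability at most $1/n$, property (ii) of Lemma 1 implies*
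$$\|P_T-g(J-I)\|\le14\sqrt\ell\,w\qquad\text{for all } T \text{ with } |T|=\ell.$$

*Proof.* The unit sphere of $\mathbb R^T$ has a $1/4$-net with at most $9^\ell$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net [13, Lemmas 5.2 and 5.4].

Fix $T$ and a point $x$ of the net. Call a pair $j\ne l$ *small* if $|x_jx_l|\le\ell^{-1/2}$, and *large* otherwise. The small pairs contribute $\sum_iZ_i$ to $x^\top P_Tx$, where $Z_i=2x_jx_lX_{ij}X_{il}$ if the support of row $i$ of $X_T$ is a small pair $\{j,l\}$, and $Z_i=0$ otherwise. These variables are independent, and
$$|Z_i|\le2\ell^{-1/2},\qquad \mathbb EZ_i^2\le4p^2\sum_{j<l}x_j^2x_l^2\le2p^2.$$
By (2) with $z=3\ell\log n$, their sum differs from its mean by at most
$$\sqrt{12\ell mp^2\log n}+2\sqrt\ell\log n\le4\sqrt\ell\,w.$$
The probability that this fails for some $T$ and $x$ is at most $2n^\ell9^\ell n^{-3\ell}\le1/n$.

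Summing over ordered large pairs, $\sum|x_jx_l|\le\sqrt\ell\sum x_j^2x_l^2\le\sqrt\ell$. Under (ii), both $(P_T)_{jl}$ and $g$ lie in $[0,3w]$. So the large pairs contribute at most $3\sqrt\ell\,w$ to the deviation. The total on the net is at most $7\sqrt\ell\,w$. ∎

### 3.3. Crowded rows

**Lemma 3.** *Let $h=6w\eta^{-6}$. With probability at least $1-1/n$, every submatrix of $X$ with at most $h$ rows and $k$ columns has at most $kt_++20\eta kw$ non-zero entries.*

*Proof.* Put $q=p\eta^{-9}\le\eta$ and $\tau=\max\{t_+,\lfloor\eta w\rfloor\}$. The definition of $t_+$ gives $q^{\tau+1}\le k/n$.

Fix a set $H$ of at most $h$ rows, and let $Y_j$ count the non-zero entries of column $j$ in $H$. For an integer $r\ge\tau+1>\eta w$,
$$\mathbb P\{Y_j\ge r\}\le(ehp/r)^r\le(6ep\eta^{-7})^r\le(\eta q)^r.$$
Consequently,
$$\mathbb Ee^{(Y_j-\tau)_+}\le1+\sum_{s\ge1}e^s(\eta q)^{\tau+s}\le1+2e(\eta q)^{\tau+1}\le1+6\eta k/n.$$
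The columns are independent, so
$$\mathbb P\Big\{\sum_{j=1}^n(Y_j-\tau)_+\ge6\eta k+z\Big\}\le e^{-z}.$$

The number of sets $H$ is at most $p^{-2h}\sum_s\binom msp^{2s}\le p^{-2h}e^{mp^2}$. Taking $z=2h\log(1/p)+w$ therefore makes the total failure probability at most $1/n$. By (3), $z\le13\eta kw$. Hence, for every such $H$ and every set $S$ of $k$ columns,
$$\sum_{j\in S}Y_j\le k\tau+19\eta kw\le kt_++20\eta kw.\qquad∎$$

Let $\mathcal E$ be the event that the estimates of Lemmas 1–3 all hold, so that $\mathbb P(\mathcal E)\ge1-5/n$. We pass from $\ell$ columns to $k$ columns by averaging over subsets. Koiran and Zouzias [14, Thm. 1] used such averaging to compare RIP constants of different orders. Here it is applied to $P_T$, which separates out the crowded rows.

**Theorem 4.** *On $\mathcal E$, every set $S$ of $k$ columns admits a decomposition*
$$X_S^\top X_S=D_S+m\mu_1^2J+W_S+E_S, \tag{4}$$
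*where $D_S=\operatorname{diag}(\|X_j\|^2)_{j\in S}$ and*
$$W_S\succeq0,\qquad \operatorname{trace}W_S\le kt_++20\eta kw,\qquad \|E_S\|\le41\eta kw.$$
*Moreover, if $y_i^\top$ is row $i$ of $X_S$ and $r_i$ is its number of non-zero entries, then $W_S\succeq\sum_{i:\,r_i=k}y_iy_i^\top$.*

*Proof.* Let $O_i$ be $y_iy_i^\top$ with its diagonal set to zero. Then $X_S^\top X_S-D_S=\sum_{r_i\ge2}O_i$. For $2\le r\le k$, define
$$\varphi(r)=\binom{k-r}{\ell-2}\Big/\binom{k-2}{\ell-2}.$$
Let $T$ be a uniformly random $\ell$-subset of $S$. Given that $T$ contains two specified members of an $r$-set, $\varphi(r)$ is the probability that it contains no other member. Thus $0\le1-\varphi(r)\le r\ell/k$ by a union bound, and $\varphi(k)=0$.

With $H=\{i:r_i>\eta^3k\}$, write
$$\sum_{r_i\ge2}O_i=\underbrace{\sum_{r_i\ge2}\varphi(r_i)O_i}_{F_1}+\underbrace{\sum_{r_i\ge2,\ i\notin H}(1-\varphi(r_i))O_i}_{F_2}+\underbrace{\sum_{i\in H}(1-\varphi(r_i))O_i}_{F_3}.$$

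*The term $F_1$.* Extend matrices indexed by $T$ by zeros. Comparing entries gives
$$\mathbb E_T\big[P_T-g(J_T-I_T)\big]=\frac{\ell(\ell-1)}{k(k-1)}\big[F_1-g(J-I)\big].$$
A unit vector $x\in\mathbb R^S$ has $\mathbb E_T\|x_T\|^2=\ell/k$. Lemma 2 therefore yields
$$\|F_1-g(J-I)\|\le\frac{k-1}{\ell-1}\,14\sqrt\ell\,w\le28\eta kw.$$
Also $\|g(J-I)-m\mu_1^2J\|\le(k\ell p+1)mp^2\le\eta kw$.

*The term $F_2$.* Here $1-\varphi(r_i)\le\eta^3\ell\le2\eta$. By Lemma 1(ii), all entries of $F_2$ lie in $[0,6\eta w]$. Hence $\|F_2\|\le6\eta kw$.

*The term $F_3$.* Counting overlaps of ordered pairs of columns gives
$$\tfrac12\eta^6k^2|H|\le\sum_ir_i(r_i-1)\le3wk^2,$$
so $|H|\le h$. Set $W_S=\sum_{i\in H}(1-\varphi(r_i))y_iy_i^\top$. Lemma 3 bounds its trace, and $\varphi(k)=0$ gives the last assertion of the theorem. The matrix $W_S-F_3$ is diagonal with entries in $[0,h]$, and $h\le6\eta kw$.

The errors add up to at most $(28+1+6+6)\eta kw$. ∎

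## 4. ANALYSIS OF RIP CONSTANT

We now read off $\alpha_k$ and $\beta_k$ of $X$ from (4). Put
$$\xi=41\eta kw+2\sqrt{mp\log n}+\log n.$$
On $\mathcal E$ we have $\|D_S+E_S-m\mu_2I\|\le\xi$ for every $S$.

### 4.1. Minimum singular value

**Lemma 5.** *On $\mathcal E$, $|\alpha_k^2-m\mu_2|\le\xi$.*

*Proof.* The two middle terms of (4) are positive semidefinite, which gives the lower bound. The upper bound follows from $\alpha_k^2\le\|X_1\|^2$ and Lemma 1(i). ∎

### 4.2. Maximum singular value

**Lemma 6.** *Let $m\ge\log n$. On $\mathcal E$, outside a further event of probability at most $e^{-k}$,*
$$k(m\mu_1^2+t_-)-2\xi\ \le\ \beta_k^2-m\mu_2\ \le\ k(m\mu_1^2+t_+)+2\xi.$$

*Proof.* The upper bound follows from (4), since $\|J\|=k$ and $\|W_S\|\le\operatorname{trace}W_S$.

For the lower bound, note that $t_-\le\log n\le\min\{m,w\}$. We look for a set $S$ of $k$ columns whose first $t_-$ entries are all at least $1-\eta$. If $t_-=0$, any set will do. Otherwise, we use
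$$\mathbb P\{X_{ij}\ge1-\eta\}=(\lfloor\eta M\rfloor+1)\,p/M\ge\eta p.$$
The number of suitable columns is binomial with mean at least $n(\eta p)^{t_-}\ge k\eta^{-t_-}\ge20k$. By Chernoff's bound, it is below half its mean with probability at most $e^{-20k/8}\le e^{-k}$.

For such an $S$, evaluate (4) at $x=k^{-1/2}(1,\dots,1)^\top$. We have $x^\top Jx=k$, and the last assertion of Theorem 4 gives
$$x^\top W_Sx\ge(1-\eta)^2kt_-\ge kt_--2\eta kw.\qquad∎$$

In the asymptotic statements below, $k\to\infty$, and $m,n,p,M$ may all depend on $k$. Call a sequence *regular* if it tends to infinity or to a non-integer limit greater than 1. Let $\bar A$ be $A$ with its columns scaled to unit norm. The two lemmas lead to the following replacement for [1, Thm. 9].

**Theorem 7.** *Fix $c>0$. Suppose that $\exp(-k^{1/15})\le p\le k^{-c}$, that $m\ge\log n$, and that $u=\log(n/k)/\log(1/p)$ is regular. Put $t=\lfloor u\rfloor$ and*
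$$\Delta=\frac{k(m\mu_1^2+t)}{m\mu_2},$$
*which is the quantity (1). For large $k$, the following hold with probability at least $1-5/n-e^{-k}$.*

*(i) If $p\ge k^{-2+c}$, then*
$$\delta_k(A)=(1+o(1))\,\frac{\Delta}{2+\Delta}.$$

*(ii) If $\Delta=O(1)$, then $\delta_k(\bar A)\le(1+o(1))\,\Delta/(2+\Delta)$.*

*Proof.* Let $\Lambda=\log(1/p)$ and $\eta=\Lambda^{-2}$. Since $\Lambda\to\infty$ and $\Lambda^{15}\le k$, condition (3) holds for large $k$. Both $t_+$ and $t_-$ have the form $\lfloor(1+o(1))u\rfloor$, so regularity gives $t_\pm=(1+o(1))t$.

Write $K=k(m\mu_1^2+t)$. We have $mp^2\le4m\mu_1^2$ and
$$\log n=u\Lambda+\log k=O(t\Lambda). \tag{5}$$
Hence $\eta kw=O(K/\Lambda)=o(K)$.

(i) Here $\eta\ge(2\log k)^{-2}$, so for large $k$,
$$2\sqrt{mp\log n}+\log n\le2wp^{-1/2}\le2k^{1-c/2}w\le\eta kw.$$
Thus $\xi=o(K)$. Lemmas 5 and 6 give
$$\alpha_k^2=m\mu_2+o(K),\qquad \beta_k^2=m\mu_2+K+o(K).$$
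The claim follows because $\delta_k(A)=\delta_k(X)$.

(ii) Since $\Delta$ is bounded, $kt=O(mp)$. Together with (5), this shows that $mp/\log n\to\infty$. By Lemma 1(i), all squared column norms of $X$ are therefore $(1+o(1))m\mu_2$. From (4),
$$\bar A_S^\top\bar A_S=I+D_S^{-1/2}\big(m\mu_1^2J+W_S+E_S\big)D_S^{-1/2}.$$
Uniformly in $S$, the eigenvalues of this matrix lie between $1-o(\Delta)$ and $1+(1+o(1))\Delta$. ∎

**Remark** (comparison with [1])**.** Let $p=\Theta(1/k)$ and $mp^2=\Theta(t)$. Then $\Delta=\Theta(1)$, and suitable constants make $\delta_k$ as small as desired. The correlation bound gives nothing in this regime.

To see this, fix an integer $C$ and consider $\lfloor n/2\rfloor$ disjoint pairs of columns of $X$. A pair has disjoint supports with probability $e^{-O(t)}$. With probability $e^{-O_C(t)}$, it has exactly $Ct$ rows in which both entries are at least $1/2$. Since $t=o(\log n)$, pairs of both kinds exist with high probability. The squared column norms are $\Theta(kt)$ and $C$ is arbitrary, so $\rho_n=0$ with high probability and $k\rho_1\to\infty$ in probability. The eigenvalue bound $1-\rho_n-k(\rho_1-\rho_n)/2$, on which [1, Thm. 9] rests, is then negative.

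## 5. OPTIMAL NUMBER OF SENSORS

We now turn to an arbitrary $B\in\mathbb R_+^{m\times n}$ with $2\le k\le n$ and $\delta_k=\delta_k(B)<1$. Put
$$\rho=\frac{2\delta_k}{(1-\delta_k)(k-1)}.$$
Scale $B$ so that $\alpha_k=1$. Then $\beta_k^2=1+(k-1)\rho$, and each column has norm at least 1. The normalized columns $a_1,\dots,a_n$ therefore satisfy
$$\Big\|\sum_jx_ja_j\Big\|^2\le\big(1+(k-1)\rho\big)\|x\|^2\qquad\text{for all } k\text{-sparse } x. \tag{6}$$
Taking $x$ to be an indicator vector shows that, in any set of $k$ columns, the average of $\langle a_j,a_l\rangle$ over distinct pairs is at most $\rho$.

### 5.1. Averages and large entries of columns

**Lemma 8.** *Let $N$ be an integer with $k\le N\le n$. If $0\le\omega_j\le1/N$ and $\sum_j\omega_j\le1$, then $\|\sum_j\omega_ja_j\|^2\le\rho+1/N$.*

*Proof.* The vectors are non-negative, so raising the weights until they sum to 1 does not decrease the norm. The weight vector is then a convex combination of uniform distributions on $N$-sets. By convexity it suffices to treat one such set. Averaging over its $k$-subsets shows that its average inner product over distinct pairs is at most $\rho$. The diagonal terms contribute $1/N$. ∎

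The next lemma uses the fact that a row has few large entries, as in [7, Lemma 3].

**Lemma 9.** *Let $b_j$ be $a_j$ with all entries larger than $\sqrt\rho$ replaced by zero. At least $n/2$ indices $j$ satisfy $\|b_j\|^2\ge1-2m(1+k\rho)/n$.*

*Proof.* Fewer than $k$ entries are removed from any row, since otherwise $k$ columns would have all pairwise inner products above $\rho$. Let $x\in\mathbb R^n$ consist of the entries removed from one row. The coordinate of $\sum_jx_ja_j$ in that row is $\|x\|^2$, so (6) gives $\|x\|^2\le1+k\rho$. Thus $\sum_j(1-\|b_j\|^2)\le m(1+k\rho)$, and Markov's inequality finishes the proof. ∎

### 5.2. Lower bound for non-negative matrices

The arguments of [7, 8] use two obstructions. Columns of small $\ell_1$ norm must share patterns of large entries, while non-negative columns of large $\ell_1$ norm correlate with the all-one vector $\mathbf 1$. To obtain the sharp constant, we capture both with one random test vector. It is built by sampling coordinates of a column, as in Maurey's empirical method [15].

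**Theorem 10.** *Let $0<\eta\le1/20$, let $t\ge1$ be an integer, and put $\lambda=\sqrt{t/m}$. Suppose that*
$$\lambda\le\eta,\qquad n\ge\eta^{-5}\,(k+1/\lambda)\,(5/\lambda)^t. \tag{7}$$
*Then every $B\in\mathbb R_+^{m\times n}$ with $\delta_k<1$ satisfies*
$$\frac{\delta_k}{1-\delta_k}\ge(1-11\eta)(k-1)\sqrt{\frac tm}.$$

*Proof.* The claim is that $\rho\ge2(1-11\eta)\lambda$, so we may assume $\rho\le2\lambda$. Using $m=t/\lambda^2$ and $5t/\lambda\le(5/\lambda)^t$, we get
$$\frac{2m(1+k\rho)}n\le\frac{4(t/\lambda)(k+1/\lambda)}{n}\le\eta.$$
By Lemma 9, the set $V=\{j:\|b_j\|^2\ge1-\eta\}$ has at least $n/2$ elements.

*Step 1: the test vector.* For $j\in V$, put
$$L_j=\|b_j\|_1,\qquad L_j'=\max\Big\{L_j,\tfrac12\sqrt{t/\lambda}\Big\},\qquad f_j=\frac{b_j}{L_j'}+\Big(1-\frac{L_j}{L_j'}\Big)\frac{\mathbf 1}m.$$
Then $f_j$ is a probability distribution on the rows. The vector $f_j-\mathbf 1/m$ is the orthogonal projection of $b_j/L'_j$ onto $\mathbf 1^\perp$, so
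$$\|f_j\|^2\le\frac1m+\frac{4\lambda}t\le\frac{5\lambda}t. \tag{8}$$

Choose $j\in V$ uniformly. Given $j$, draw $s=(i_1,\dots,i_t)$ with independent coordinates of law $f_j$. With $e_i$ the standard basis vectors, define
$$v(s)=\lambda\mathbf 1+\sum_{r=1}^te_{i_r}.$$
By (8),
$$\mathbb E\|v(s)\|^2=\lambda^2m+2\lambda t+t+t(t-1)\,\mathbb E\|f_j\|^2\le2t+7\lambda t\le2t(1+4\eta). \tag{9}$$

*Step 2: correlation with the chosen column.* Let $Y=\langle b_j,v(s)\rangle\ge0$ and $\nu_j=\mathbb E[Y\mid j]$. Then
$$\nu_j=\lambda L_j+t\langle b_j,f_j\rangle\ge\lambda L_j+(1-\eta)\frac t{L_j'}\ge2(1-\eta)\sqrt{\lambda t}. \tag{10}$$
If $L_j'=L_j$, the last step is the arithmetic–geometric mean inequality. Otherwise it holds because $t/L_j'=2\sqrt{\lambda t}$.

The entries of $b_j$ are at most $\sqrt{2\lambda}$, so
$$\operatorname{Var}(Y\mid j)\le\sqrt{2\lambda}\;t\langle b_j,f_j\rangle\le\sqrt{2\lambda}\,\nu_j\le\nu_j^2.$$
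Hence $\mathbb E[Y/\nu_j]=1$ and $\mathbb E[(Y/\nu_j)^2]\le2$.

*Step 3: the sample does not identify the column.* Write $f_j(s)=\prod_rf_j(i_r)$, and let $Q$ be the marginal law of $s$. The conditional law of $j$ given $s$ is
$$\pi(j\mid s)=\frac{f_j(s)}{|V|\,Q(s)}.$$
Under the joint law of $(j,s)$, we have $\mathbb Ef_j(s)=\mathbb E\|f_j\|^{2t}\le(5\lambda/t)^t$ and $\mathbb E[1/Q(s)]\le m^t$. The Cauchy–Schwarz inequality gives
$$\mathbb E\sqrt{\pi(j\mid s)}\le\sqrt{(2/n)(5/\lambda)^t}.$$

Let $N=\max\{k,\lceil1/(\eta\lambda)\rceil\}$, so that $N\le(k+1/\lambda)/\eta\le n$. Let $\mathcal G$ be the event $\pi(j\mid s)\le1/N$. By Markov's inequality and (7),
$$\mathbb P(\mathcal G^c)\le\sqrt{(2N/n)(5/\lambda)^t}\le2\eta^2.$$
Cauchy–Schwarz and Step 2 now give $\mathbb E[(Y/\nu_j)\mathbf 1_{\mathcal G^c}]\le2\eta$. Together with (10), this yields
$$\mathbb E[Y\mathbf 1_{\mathcal G}]\ge2(1-3\eta)\sqrt{\lambda t}. \tag{11}$$

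*Step 4: comparison.* Define
$$z(s)=\sum_{l\in V:\ \pi(l\mid s)\le1/N}\pi(l\mid s)\,a_l.$$
Lemma 8 gives $\|z(s)\|^2\le\rho+\eta\lambda$. Condition on $s$, and use that $b_l\le a_l$ and $v(s)\ge0$ entrywise. With (9),
$$\mathbb E[Y\mathbf 1_{\mathcal G}]\le\mathbb E\langle z(s),v(s)\rangle\le\sqrt{2t(1+4\eta)(\rho+\eta\lambda)}.$$
Comparing with (11), we obtain
$$\rho+\eta\lambda\ge2\lambda\,\frac{(1-3\eta)^2}{1+4\eta}\ge2\lambda(1-10\eta),$$
which implies the claim. ∎

### 5.3. Matching the two bounds

Theorems 7 and 10 together determine the number of sensors.

**Theorem 11.** *Let $k\to\infty$.*

*(a) If $\delta\in(0,1)$ is fixed and $\log n/\log k$ tends to a non-integer $\gamma>2$, then*
$$m_+(n,k,\delta)=(1+o(1))\Big(\frac{1-\delta}\delta\Big)^2\big(\lfloor\gamma\rfloor-1\big)\,k^2.$$

*(b) If $\exp(-k^{1/16})\le\delta\le\delta_0$ for a fixed $\delta_0<1$, and $\log n/\log(k/\delta)\to\infty$, then*
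$$m_+(n,k,\delta)=(1+o(1))\Big(\frac{1-\delta}\delta\Big)^2\,\frac{k^2\log n}{\log(k/\delta)}.$$

*In both cases the asymptotic value is attained with high probability by $\bar A$, with $M=1$ and density $p_*=\delta/((1-\delta)k)$. For fixed $\delta$, the binary matrix $A$ itself attains it.*

*Proof.* In case (a), set $\delta_0=\delta$. Let
$$u=\frac{\log(n/k)}{\log(1/p_*)},\qquad t=\lfloor u\rfloor,\qquad m_*=\frac t{p_*^2}.$$
In case (a), $u\to\gamma-1$. In case (b), $u\sim\log n/\log(k/\delta)\to\infty$. So $u$ is regular, and both claims say that $m_+\sim m_*$. Fix $\varepsilon\in(0,1)$.

*Upper bound.* Take $M=1$, $p=p_*$ and $m=\lceil(1+\varepsilon)m_*\rceil$. The hypotheses of Theorem 7 hold for large $k$, with $m\ge\log n$ following from (5). We have
$$\Delta=kp_*\Big(1+\frac{m_*}m\Big)\le\theta\,\frac{2\delta}{1-\delta},\qquad\text{where }\theta=\frac{2+\varepsilon}{2+2\varepsilon}<1.$$
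It follows that
$$\frac\Delta{2+\Delta}\le\frac{\theta}{1-(1-\theta)\delta_0}\,\delta.$$
The factor multiplying $\delta$ is a constant smaller than 1. Theorem 7(ii) therefore gives $\delta_k(\bar A)\le\delta$ with high probability. For fixed $\delta$, Theorem 7(i) gives the same for $A$.

*Lower bound.* Suppose that for infinitely many $k$, some non-negative matrix with at most $(1-\varepsilon)m_*$ rows has $\delta_k\le\delta$. Append zero rows so that $m=\lfloor(1-\varepsilon)m_*\rfloor$. Put $t'=t$ in case (a) and $t'=\lfloor(1-\varepsilon/2)t\rfloor$ in case (b), and let $\lambda=\sqrt{t'/m}$. Then $\lambda/p_*$ tends to a constant $\theta'>1$. Fix $\eta\le1/20$ with $(1-11\eta)\theta'>1$.

We check (7) with $t'$ in place of $t$. First, $\lambda\to0$. Second, since $k=O(1/p_*)$, the required number of columns is at most $(C/p_*)^{t'+1}$ for a constant $C$. In case (a) this is $O(k^{\lfloor\gamma\rfloor})=o(n)$, and in case (b) it is $n^{1-\varepsilon/2+o(1)}$. So for large $k$, Theorem 10 gives
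$$\frac{\delta_k}{1-\delta_k}\ge(1-11\eta)(k-1)\lambda>kp_*=\frac\delta{1-\delta},$$
a contradiction. ∎

**Remark** (integer exponents)**.** Suppose that $\log n/\log k$ tends to an integer $\gamma\ge3$. Since $m_+$ is non-decreasing in $n$, part (a) places $m_+$ asymptotically between $\gamma-2$ and $\gamma-1$ times $(1/\delta-1)^2k^2$. Consequently, for fixed $\delta$ and $c>0$, we have $m_+=\Theta(k^2\log n/\log k)$ for all large $k$ and all $n\ge k^{2+c}$.

**Remark** (larger entries)**.** For general $M$, the two terms of $\Delta$ balance when $\mu_1=\sqrt{t/m}$. This gives
$$\Delta=\frac{3M}{2M+1}\cdot2k\sqrt{t/m}.$$
The upper bound argument then applies with $m_*$ multiplied by $(3M/(2M+1))^2$. So every member of the sparse-integer family is asymptotically within a factor $9/4$ of the best non-negative design.

## 6. CONCLUSIONS

To leading order, the RIP constant of a sparse-integer matrix is set by two effects: the mean of the entries, and a few rows shared by $k$ columns. Balancing them gives the least number of rows of any non-negative RIP matrix, including the leading constant, and random binary matrices attain it. The upper estimates require very large $k$, and we have not optimized their numerical constants. The exact constant at integer values of $\log n/\log k$ is left open.

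## 7. REFERENCES

[1] H. Zhang, A. Abdi, and F. Fekri, "Analysis of sparse-integer measurement matrices in compressive sensing," in *Proc. IEEE ICASSP*, 2019.

[2] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[3] W. Lu, W. Li, K. Kpalma, and J. Ronsin, "Near-optimal binary compressed sensing matrix," arXiv:1304.4071, 2013.

[4] R. A. DeVore, "Deterministic constructions of compressed sensing matrices," *Journal of Complexity*, vol. 23, pp. 918–925, 2007.

[5] Z. Allen-Zhu, R. Gelashvili, and I. Razenshteyn, "Restricted isometry property for general p-norms," in *Proc. SoCG*, 2015; arXiv:1407.2178.

[6] V. Chandar, "A negative result concerning explicit matrices with the restricted isometry property," preprint, 2008.

[7] J. Nelson and H. L. Nguyễn, "Sparsity lower bounds for dimensionality reducing maps," in *Proc. STOC*, 2013; arXiv:1211.0995.

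[8] Z. Allen-Zhu, R. Gelashvili, S. Micali, and N. Shavit, "Johnson–Lindenstrauss compression with neuroscience-based constraints," arXiv:1411.5383, 2014.

[9] R. Kueng and P. Jung, "Robust nonnegative sparse recovery and the nullspace property of 0/1 measurements," *IEEE Transactions on Information Theory*, vol. 64, no. 2, 2018.

[10] P. Abdalla, "Robust sparse recovery with sparse Bernoulli matrices via expanders," arXiv:2112.14148.

[11] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press, 2013.

[12] J. Friedman, J. Kahn, and E. Szemerédi, "On the second eigenvalue of random regular graphs," in *Proc. STOC*, 1989.

[13] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*, Cambridge University Press, 2012.

[14] P. Koiran and A. Zouzias, "Hidden cliques and the certification of the restricted isometry property," arXiv:1211.0665, 2012.

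[15] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.
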